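\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact conditions for scale-free linear synchronization of continuous-time agents and for network-independent overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines exactly which continuous-time linear agents, with any number of inputs and outputs, can be synchronized on every fixed directed graph with a spanning tree by one linear time-invariant non-collaborative protocol, both with and without local bounds on the in-degrees. It also determines when the largest disagreement can be kept within a network-independent multiple of its initial value. For stabilizable and detectable agents with local bounds, this is possible if and only if the agents are neutrally stable. Without local bounds, two rank conditions must be added. In both cases one protocol then synchronizes every such network on the time scale $1+T$, where $T$ is the consensus time of single integrators on that network. If the rank condition on the zeros fails on the imaginary axis, every scale-free protocol of this class without local bounds has worst-case overshoot at least of order $N^{1/4}$ for $N$ agents.
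\end{abstract}

\section{Introduction}

A protocol for a multi-agent system (MAS) is \textbf{scale-free} if it is designed from the agent model alone and synchronizes every network that has a directed spanning tree. It is \textbf{non-collaborative} if it uses relative outputs only, so that the controllers exchange no messages. Such designs are of interest because many standard protocols lose stability as the network grows \cite{tegling}. For fully actuated agents, early results can be found in \cite{tuna}.

Liu, Saberi and Stoorvogel \cite{lss} and Stoorvogel, Saberi and Liu \cite{ssl} asked which agents admit a linear protocol of this type. The latter paper showed that the answer depends on whether each agent knows a \textbf{local bound} on its weighted in-degree. For stabilizable and detectable agents with such bounds, neutral stability is sufficient. Without them, the known sufficient conditions also include minimum phase and uniform rank one.

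Two gaps remained in continuous time. First, for multi-input/multi-output (MIMO) agents the only further necessary condition in \cite{ssl} is that no pole lies in the open right half plane, and examples there show that neither neutral stability nor minimum phase is needed. Second, even for scalar agents, zeros on the imaginary axis were left undecided.

There is also a question that these results do not address. Convergence on every network allows the transients to grow without bound with the network, as they do in string-unstable platoons \cite{seiler}. Such a protocol is scale-free only in a weak sense. We call a protocol \textbf{uniform} if the largest disagreement never exceeds a network-independent multiple of its initial value.

We close both gaps and characterize the agents that admit uniform protocols. Let $(A,B,C)$ be stabilizable and detectable, of order $n$. Let $\mu(s)$ be the algebraic multiplicity of $s$ as an eigenvalue of $A$, and put
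\begin{equation}\label{krho}
k=\max_{\omega\in\R}\mu(\jj\omega),\qquad
\rho(s)=\rank\begin{pmatrix}sI-A&-B\\ C&0\end{pmatrix}-n.
\end{equation}
For identical linear time-invariant protocols on fixed graphs we prove the following.
\begin{itemize}
\item With local bounds, a scale-free protocol exists if and only if $A$ has no eigenvalue with positive real part and $\mu\le\rho$ on the imaginary axis. A uniform one exists if and only if $A$ is neutrally stable.
\item Without local bounds, a scale-free protocol exists if and only if $A$ has no eigenvalue with positive real part, $\rank CB\ge k$, $\rho(s)\ge k$ for $\re s>0$, and at each imaginary point the absolute values of the $k$ smallest Smith--McMillan indices sum to at most $k$. A uniform one exists if and only if $A$ is neutrally stable, $\rank CB\ge k$, and $\rho(s)\ge k$ for $\re s\ge0$.
\item Whenever a uniform protocol exists, one can be chosen for which the disagreement decays like $Me^{-ct/(1+T)}$. Here $T$ is the consensus time of single integrators on the same network, and $M,c$ do not depend on the network.
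\item If $\rho(\jj\omega)<k$ for some $\omega$, every scale-free protocol without local bounds amplifies some initial disagreement by at least $cN^{1/4}$ on a suitably weighted path of $N$ agents.
\end{itemize}
So neutral stability and the absence of imaginary zeros, which were the source of the two gaps, are conditions on the transients. For single-input or single-output agents, the necessary conditions of \cite{ssl} turn out to characterize convergence, and its sufficient conditions characterize uniformity.

Size-independent maximum-norm bounds are known in special settings. Hansson and Tegling \cite{hansson} obtain them for local errors of double integrators, with protocols that use products of Laplacians. Paunonen and Seifert \cite{paunonen} give a sufficient condition for a given infinite chain, by expanding the resolvent in powers of a scalar function. We use an expansion of the same kind, together with Gaussian estimates of the type used by Thom\'ee \cite{thomee} for difference schemes. The exponent $1/4$ has the same origin as in the inverse generator problem for semigroups \cite{zwart}. Passing to leading parts of zero-free polynomials is a standard device \cite{cosw}. The related problem of an infinite margin for a real gain was studied in \cite{maeda}.

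\subsection*{Notation and background}

We write $\jj=\sqrt{-1}$, $a^+=\max(a,0)$, and $\Cp$ for the closed right half plane. Vector norms are Euclidean. The matrix $A$ is neutrally stable if $e^{At}$ is bounded for $t\ge0$. The letters $M$ and $c$ denote positive constants that may change from line to line and depend only on the agent and the protocol.

Let $\St$ be the ring of proper real rational functions without poles in $\Cp$. A matrix over $\St$ is unimodular if it has an inverse over $\St$. We write $v_s(f)$ for the order of vanishing of $f$ at $s$. It is negative at a pole, and $v_\infty$ is the relative degree. The transfer matrix $G=C(sI-A)^{-1}B$, of normal rank $r$, has a Smith--McMillan form \cite{vidyasagar}
\begin{equation}\label{smith}
G=U\begin{pmatrix}\diag(d_1,\dots,d_r)&0\\0&0\end{pmatrix}V,\qquad d_{l+1}/d_l\in\St,
\end{equation}
with $U,V$ unimodular. The \emph{indices} at $s\in\Cp\cup\{\infty\}$ are $\sigma_l(s)=v_s(d_l)$, and they are nondecreasing in $l$. The sum $\sigma_1(s)+\dots+\sigma_l(s)$ is the least order at $s$ of an $l\times l$ minor. Factors that are analytic and invertible at $s$ do not change the indices at $s$. Two nonsingular matrices with the same indices throughout $\Cp\cup\{\infty\}$ differ by unimodular factors.

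We use three standard facts about stabilizable and detectable realizations \cite{kailath}. For $s\in\Cp$, the negative indices are minus the sizes of the Jordan blocks of $A$ at $s$. The number of nonpositive indices is $\rho(s)$. At infinity all indices are at least $1$, and exactly $\rank CB$ of them equal $1$.

\section{Multi-agent systems, local bounds and uniform protocols}

Consider $N\ge2$ agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad \zeta_i=\sum_{l\ne i}a_{il}(y_i-y_l).
\end{equation}
The constant weights $a_{il}\ge0$ define a directed graph with Laplacian $L$. We always assume that it has a directed spanning tree. Each agent runs the same finite-dimensional protocol
\begin{equation}\label{protocol}
\dot x_{i,c}=A_cx_{i,c}+B_c\zeta_i,\qquad u_i=-F_cx_{i,c}-D_c\zeta_i,
\end{equation}
with transfer matrix $K(s)=D_c+F_c(sI-A_c)^{-1}B_c$.

\begin{problem}[without local bounds]\label{p1}
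Find a protocol \eqref{protocol} such that $x_i(t)-x_l(t)\to0$ for all $i,l$, for every $N$, every graph and all initial conditions.
\end{problem}

\begin{problem}[with local bounds]\label{p2}
Find a protocol that does the same when $\zeta_i$ in \eqref{protocol} is replaced by $\zeta_i/(1+q_i)$, for every choice of bounds $q_i>\sum_{l\neq i} a_{il}$.
\end{problem}

These are the two problems of \cite{ssl}, except that we display the term $D_c$, which that paper uses in its examples. Remark \ref{three} shows that Problem \ref{p1} needs this term. Our solutions of Problem \ref{p2} have $D_c=0$.

Let $\Le=L$ in Problem \ref{p1}. In Problem \ref{p2} let $\Le=\diag(1/(1+q_i))L=I-D$, where $D$ is row stochastic with positive diagonal. The disagreement of $x=(x_1,\dots,x_N)$ is
\[
\Delta(x)=\max_{i,l}\|x_i-x_l\|.
\]
For real matrices that preserve the condition $\Delta=0$, let $\|\cdot\|_\Delta$ be the induced seminorm. It is submultiplicative and at most $1$ on row stochastic matrices, such as $e^{-t\Le}$. Testing against unit vectors gives $\|P\otimes H\|_\Delta\le\|P\|_\Delta\|H\|$. The \emph{consensus time} of the network is
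\[
T=\min\{t\ge 0:\|e^{-t\Le}\|_\Delta\le\tfrac12\}.
\]

\begin{definition}
A solution of Problem \ref{p1} or \ref{p2} is \textbf{uniform} if there is one constant $M$ such that $\Delta(x(t))\le M\Delta(x(0))$ for all networks of that problem, all $t\ge0$ and all $x(0)$, when $x_c(0)=0$.
\end{definition}

We begin with the usual modal reduction \cite{li,ssl}. Put
\[
A_\lambda=\begin{pmatrix}A-\lambda BD_cC&-BF_c\\ \lambda B_cC&A_c\end{pmatrix}.
\]
Its characteristic polynomial is
\begin{equation}\label{chi}
\chi(s,\lambda)=\det(sI-A)\det(sI-A_c)\det(I+\lambda GK)=\sum_{l=0}^h\chi_l(s)\lambda^l,
\end{equation}
where $\chi_h\not\equiv0$ and $h\le r$. The upper left block of $(sI-A_\lambda)^{-1}$ is
\[
R(s,\lambda)=(sI-A+\lambda BK(s)C)^{-1}.
\]
Let $\Lambda=\{\re\lambda>0\}$ in Problem \ref{p1}, and $\Lambda=\{|\lambda-1|<1\}=\{\re(1/\lambda)>1/2\}$ in Problem \ref{p2}.

\begin{lemma}\label{modal}
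If $A_\lambda$ is Hurwitz for all $\lambda\in\Lambda$, the protocol solves the problem. Conversely, every solution can be replaced by one with this property that gives the same agent trajectories when $x_c(0)=0$.
\end{lemma}

\begin{proof}
Zero is a simple eigenvalue of $\Le$, and by Gershgorin's theorem the other eigenvalues lie in $\Lambda$. Triangularizing $\Le$ proves the first claim.

For the converse, replace $F_c$ by $B^\dagger BF_c$, where $B^\dagger$ is the pseudoinverse, and factor out the unobservable subspace of the protocol. Then $(BF_c,A_c)$ is observable, so every eigenvector of $A_\lambda$ has a nonzero agent component. Its tensor product with an eigenvector of $\Le$ for $\lambda\ne0$ is an unsynchronized mode of the network. Hence $A_\lambda$ is Hurwitz for each nonzero eigenvalue $\lambda$ of each $\Le$.

If $|\lambda-1|<1$, then for large $N$ the number $1-\lambda$ is a convex combination, with positive coefficients, of all $N$th roots of unity. It is therefore an eigenvalue of a positive stochastic circulant $D$. This $D$ arises from $a_{il}=(1+q)D_{il}$ and $q_i=q$ with $q$ large. In Problem \ref{p1}, scaling the weights then gives every $\lambda$ with $\re\lambda>0$.
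\end{proof}

In all necessity proofs we assume that this replacement has been made. An uncontrollable or unobservable eigenvalue of $A$ is an eigenvalue of every $A_\lambda$, so stabilizability and detectability are necessary in both problems.

\section{Results on asymptotic synchronization}

\subsection{Synchronization without local bounds}

\begin{theorem}\label{t1}
Problem \ref{p1} is solvable if and only if:
\begin{enumerate}
\item the agent is stabilizable and detectable, and $A$ has no eigenvalue with positive real part;
\item $\rank CB\ge k$;
\item $\rho(s)\ge k$ whenever $\re s>0$;
\item $|\sigma_1(\jj\omega)|+\dots+|\sigma_k(\jj\omega)|\le k$ for all $\omega\in\R$.
\end{enumerate}
\end{theorem}

\subsubsection{Necessary conditions}

\begin{lemma}\label{newton}
Let $Q(\xi,\eta)$ be a polynomial such that $Q(\xi,0)$ and $Q(0,\eta)$ have finite orders $a$ and $b$ at the origin. Let $0<\theta\le\pi/2$, and suppose that $Q\ne0$ whenever $\re\xi>0$, $0<|\eta|<1$ and $|\arg\eta|<\theta$.
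\begin{enumerate}
\item[(i)] We have $a\le b$.
\item[(ii)] If the hypothesis holds on $\re\xi>-\eps_0$ for some $\eps_0>0$, then $a=0$.
\item[(iii)] If $\theta=\pi/2$, the homogeneous part of $Q$ of lowest degree is a nonzero multiple of $\prod_{\nu=1}^a(\xi+\gamma_\nu\eta)$, with all $\gamma_\nu>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $Q(0,0)=0$. The Newton polygon of $Q$ joins $(a,0)$ to $(0,b)$. Take an edge, with normal $(\alpha,\beta)$ given by coprime positive integers. After division by a power of $\eps$, the polynomial $Q(\eps^\alpha\xi,\eps^\beta\eta)$ converges as $\eps\downarrow0$ to a monomial times a nonempty product of factors $\xi^\beta+\gamma\eta^\alpha$, with $\gamma\neq0$. Summing over all factors of all edges gives $a=\sum\beta$ and $b=\sum\alpha$.

By Hurwitz's theorem, no factor vanishes for $\re\xi>0$, $|\arg\eta|<\theta$. On this set $\xi^\beta/\eta^\alpha$ takes every nonzero value with an argument of absolute value less than $\beta\pi/2+\alpha\theta$. Hence $\beta\pi/2+\alpha\theta\le\pi$. This gives $\beta=1$ and (i). If $\theta=\pi/2$, it also gives $\alpha=1$ and $\gamma>0$, which is (iii). In case (ii) the factors could not vanish for any complex $\xi$, which is impossible.
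\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{t1}]
By the Cauchy--Binet formula, $\chi_l/\chi_0$ is a sum of products of an $l\times l$ minor of $G$ and an $l\times l$ minor of $K$. Every minor of $K$ becomes a polynomial when multiplied by $\det(sI-A_c)$. Hence, for $s\in\Cp$,
\begin{equation}\label{cb}
v_s(\chi_l)\ge\mu(s)+\sum_{i\le l}\sigma_i(s)\ge\sum_{i\le l}\sigma_i(s)^+.
\end{equation}
Fix $s_0\in\Cp$. Let $l_-\le l_+$ be the lowest and highest powers in the nonzero polynomial $\chi(s_0,\cdot)$. Apply Lemma \ref{newton} to
\[
\chi(s_0+\xi,\eta)\qquad\text{and}\qquad\eta^h\chi(s_0+\xi,1/\eta).
\]
The pairs $(a,b)$ are $(v_{s_0}(\chi_0),l_-)$ and $(v_{s_0}(\chi_h),h-l_+)$.

If $\re s_0>0$, part (ii) and \eqref{cb} give $\mu(s_0)=0$ and $\rho(s_0)\ge h$. If $\re s_0=0$, part (i) gives
\begin{equation}\label{count}
\mu(s_0)\le l_-,\qquad \sum_{i\le h}\sigma_i(s_0)^+\le h-l_+.
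\end{equation}
In particular $k\le h$, and conditions 1 and 3 follow.

At an imaginary point there are at most $\mu\le k$ negative indices, so $\sum_{i\le k}|\sigma_i|=\mu+\sum_{i\le k}\sigma_i^+$. If $k=0$ or $\sigma_k\le0$, this equals $\mu\le k$. Otherwise $\sigma_i\ge1$ for $k<i\le h$, and \eqref{count} bounds it by $h-(h-k)$. This proves condition 4.

Finally, apply part (i) to $\xi^{\deg\chi_0}\eta^h\chi(1/\xi,1/\eta)$, which equals $\eta^h$ at $\xi=0$. Since $K$ is proper,
\begin{equation}\label{infty}
\sum_{i\le h}\sigma_i(\infty)\le v_\infty(\chi_h/\chi_0)\le h.
\end{equation}
So the first $h$ indices at infinity equal $1$, and $\rank CB\ge h\ge k$.
\end{proof}

\begin{remark}\label{three}
If $D_c=0$, the middle term of \eqref{infty} is at least $2h$, so $h=0$ and $A$ is Hurwitz. Also, the proof works for any $\theta>0$, and circulants with $N=3$ already give the sector $|\arg\lambda|<\pi/6$. Thus a scale-free protocol exists as soon as some protocol synchronizes all weighted networks of three agents.
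\end{remark}

\subsubsection{Sufficient conditions}

We need two scalar constructions.

\begin{lemma}\label{scalar}
\begin{enumerate}
\item[(i)] Let $\mathcal P,\mathcal Z\subset\jj\R$ be finite, disjoint and closed under conjugation. There is a real rational $f$ of relative degree one, with $\re f\ge0$ on $\Cp$, whose poles and zeros in $\Cp$ are simple and form the sets $\mathcal P$ and $\mathcal Z$.
\item[(ii)] Let $e$ be real rational and strictly proper, and let its poles in $\Cp$ be simple and imaginary. There are $\delta>0$ and a strictly proper $w\in\St$ such that $f=ew$ has residue $\delta$ at each of these poles and $\re f\ge-1/32$ on $\Cp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any conjugate-symmetric values at finitely many imaginary points are attained by a strictly proper element of $\St$: divide an interpolating polynomial by a high power of $s+1$.

(i) Choose strictly proper $e_1,e_2\in\St$ such that
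\[
\psi_1=e_1+\sum_{s_0\in\mathcal P}\frac1{s-s_0},\qquad
\psi_2=e_2+s+\sum_{s_0\in\mathcal Z}\frac1{s-s_0}
\]
vanish on $\mathcal Z$ and on $\mathcal P$ respectively. On $\Cp$ we have $\re\psi_i\ge-M$, and $|\psi_1\psi_2|\le M$ because $\psi_1\psi_2\in\St$. For small $\eps>0$, away from the poles,
\[
\re\bigl[(1+\eps\psi_1)\overline{(1+\eps\psi_2)}\bigr]\ge1-2\eps M-\eps^2M>0.
\]
So $f=(1+\eps\psi_1)/(1+\eps\psi_2)$ has the stated properties.

(ii) Interpolate so that all the residues equal $1$. The real part is then bounded below on $\Cp$. Multiply by a small $\delta$.
\end{proof}

All our designs use the following consequence of \eqref{chi}.
\begin{quote}
$(*)$ Let $\lambda\neq0$, let $K$ be a matrix over $\St$, minimally realized, and let $\det(I+\lambda GK)=\prod_l(1+\lambda f_l)$. Suppose that at each $s\in\Cp$ exactly $\mu(s)$ of the $f_l$ have a pole, these poles are simple, and no $f_l$ equals $-1/\lambda$. Then $A_\lambda$ is Hurwitz.
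\end{quote}

\begin{proof}[Proof of sufficiency in Theorem \ref{t1}]
If $k=0$, take $K=0$. Otherwise $d_1,\dots,d_k$ have relative degree one and no poles or zeros with $\re s>0$. They carry all the negative indices. We will spread each multiple pole or zero over several channels.

Let $\pi_0=s/(s+1)$, and let $\pi_\omega=(s^2+\omega^2)/(s+1)^2$ for $\omega>0$. Let $J_\nu$ be the $\nu\times\nu$ matrix with $\pi_\omega$ on the diagonal and ones on the superdiagonal. Its determinant is $\pi_\omega^\nu$, and one minor of size $\nu-1$ equals $1$. Its indices at $\pm\jj\omega$ are therefore $(0,\dots,0,\nu)$, and those of $J_\nu^{-1}$ are $(-\nu,0,\dots,0)$. At all other points of $\Cp\cup\{\infty\}$ it is analytic and invertible.

Let $E_\omega$ be the $k\times k$ block diagonal matrix with one block $J_{|\sigma|}^{\operatorname{sign}\sigma}$ for each nonzero $\sigma$ in the list $\sigma_1(\jj\omega),\dots,\sigma_k(\jj\omega)$, completed by an identity block. Condition 4 says precisely that these blocks fit. Only finitely many $E_\omega$ differ from $I$. The upper triangular matrix
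\[
E=\frac1{s+1}\prod_{\omega\ge0}E_\omega
\]
has the same indices as $\diag(d_1,\dots,d_k)$ everywhere. Thus $E=X\diag(d_1,\dots,d_k)Y$ with $X,Y$ unimodular.

The diagonal entries $E_{ll}$ have relative degree one. Their poles and zeros in $\Cp$ are simple and imaginary, and exactly $\mu(s)$ of them have a pole at $s$. Lemma \ref{scalar}(i) gives $f_l$ with the same poles and zeros in $\Cp$ and with $\re f_l\ge0$. Then $W=\diag(f_l/E_{ll})$ is a matrix over $\St$. Set
\begin{equation}\label{design}
K=V^{-1}\begin{pmatrix}YWX&0\\0&0\end{pmatrix}U^{-1}.
\end{equation}
We obtain $\det(I+\lambda GK)=\det(I+\lambda EW)=\prod_l(1+\lambda f_l)$. Since $\re(-1/\lambda)<0$ on $\Lambda$, $(*)$ applies.
\end{proof}

\subsection{Synchronization with local bounds}

\begin{theorem}\label{t2}
Problem \ref{p2} is solvable if and only if:
\begin{enumerate}
\item the agent is stabilizable and detectable, and $A$ has no eigenvalue with positive real part;
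\item $\mu(\jj\omega)\le\rho(\jj\omega)$ for all $\omega\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} The disc $\Lambda$ contains the set $0<|\eta|<1$, $|\arg\eta|<\pi/4$. So Lemma \ref{newton} still applies to $\chi(s_0+\xi,\eta)$. It gives $\mu(s_0)=0$ if $\re s_0>0$, and $\mu(s_0)\le l_-$ if $\re s_0=0$. Since $\chi_{l_-}(s_0)\ne0$, \eqref{cb} gives $l_-\le\rho(s_0)$.

\emph{Sufficiency.} Assume $k>0$. For each eigenvalue $\jj\omega$ of $A$ with $\omega\ge0$, we now let $E_\omega$ be $r\times r$. It has a block $J_{|\sigma|}^{-1}$ for each negative index $\sigma$ at $\jj\omega$, a scalar block $\pi_\omega^\sigma$ for each positive index, and an identity block. The blocks fit because $\mu+(r-\rho)\le r$. With products taken over these $\omega$, put
\[
E=\diag\Bigl(d_l\prod_\omega\pi_\omega^{-\sigma_l(\jj\omega)}\Bigr)\prod_\omega E_\omega .
\]
Comparing indices gives $E=X\diag(d_1,\dots,d_r)Y$ with $X,Y$ unimodular. The matrix $E$ is upper triangular. Its diagonal entries satisfy the hypothesis of Lemma \ref{scalar}(ii), and exactly $\mu(s)$ of them have a pole at $s\in\Cp$. Take $f_l=E_{ll}w_l$ from that lemma and use \eqref{design} with $W=\diag(w_l)$. Since $\re(-1/\lambda)<-1/2$ on $\Lambda$, $(*)$ applies.
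\end{proof}

\section{Results on uniform synchronization}

Our necessary conditions assume only uniformity. Our designs satisfy the stronger estimate
\begin{equation}\label{decay}
\Delta(x(t))\le Me^{-ct/(1+T)}\bigl[\Delta(x(0))+\Delta(x_c(0))\bigr]
\end{equation}
for all networks, all initial conditions and all $t\ge0$.

\subsection{Uniform synchronization without local bounds}

\begin{theorem}\label{t3}
Problem \ref{p1} has a uniform solution if and only if:
\begin{enumerate}
\item the agent is stabilizable, detectable and neutrally stable;
\item $\rank CB\ge k$;
\item $\rho(s)\ge k$ whenever $\re s\ge0$.
\end{enumerate}
In that case it has a solution satisfying \eqref{decay}.
\end{theorem}

\begin{remark}
Estimate \eqref{decay} concerns the agent states. The inputs and protocol states are driven by $\zeta_i$ and may grow with the weights, as the input $u_i=-\zeta_i$ of a single integrator does.
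\end{remark}

\subsubsection{Necessary conditions}

Take two agents joined by one edge, with the root at rest, and let the weight tend to zero. If $x_c(0)=0$, the second agent's trajectory tends to $e^{At}x_2(0)$. So uniformity implies $\|e^{At}\|\le M$, in either problem. In view of Theorem \ref{t1}, necessity in Theorem \ref{t3} now follows from the next result.

\begin{theorem}\label{t4}
Suppose that a protocol solves Problem \ref{p1} and that $\rho(\jj\omega)<k$ for some $\omega\in\R$. Consider the directed path with $N$ nodes and equal weights, with $x_c(0)=0$. Let $\Gamma_N\in[1,\infty]$ be the supremum of $\Delta(x(t))/\Delta(x(0))$ over the weight, over $t\ge0$, and over unsynchronized $x(0)$. Then $\Gamma_N\ge cN^{1/4}$ for all $N\ge2$.
\end{theorem}

\begin{proof}
Since $\Gamma_N\ge\Gamma_2$, we may assume $\Gamma_2<\infty$. Then
\begin{equation}\label{kreiss}
\|R(s,\lambda)\|\le\Gamma_2/\re s\qquad(\re s>0,\ \lambda>0).
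\end{equation}
Hence $R_\infty(s)=\lim_{\lambda\to\infty}R(s,\lambda)$ exists as a rational matrix.

\emph{Step 1: $R_\infty$ has a pole at $\jj\omega$.} Put $Z=sI-A$, $X=I-ZR_\infty$ and $Y=I-R_\infty Z$. We have
\begin{gather*}
I-ZR=\lambda BKCR,\qquad I-RZ=\lambda RBKC,\\
RZR-R=\lambda\,\partial_\lambda R,\qquad \tr(I-ZR)=\lambda\,\partial_\lambda\chi/\chi.
\end{gather*}
Let $\lambda\to\infty$. Since $R$ is rational with a finite limit, $\lambda\partial_\lambda R\to0$. We find
\[
\operatorname{im}X\subset\operatorname{im}B,\quad \ker C\subset\ker Y,\quad R_\infty X=0,\quad \tr X=h.
\]
If $R_\infty$ had no pole at $\jj\omega$, these relations would hold there by continuity. Then $X^2=X$, so $\rank X=h$. If $Zx+Xu=0$ and $Yx=0$, then $x=R_\infty Zx=-R_\infty Xu=0$, and so $Xu=0$. Therefore
\[
n+h=\rank\begin{pmatrix}Z&X\\Y&0\end{pmatrix}\le\rank\begin{pmatrix}Z&-B\\C&0\end{pmatrix}=n+\rho(\jj\omega),
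\]
where the inequality holds because $X$ factors through $B$ and $Y$ through $C$. The proof of Theorem \ref{t1} gave $h\ge k$, so this is a contradiction.

\emph{Step 2: a high-gain limit.} Write $R(\jj\omega+\xi,1/\eta)=\Xi(\xi,\eta)/Q(\xi,\eta)$ with $Q=\eta^h\chi(\jj\omega+\xi,1/\eta)$. The matrix $\chi R$ is polynomial, and by \eqref{kreiss} its degree in $\lambda$ is at most $h$. So $\Xi$ is polynomial. Let $Q_a$ be the lowest homogeneous part of $Q$, as described in Lemma \ref{newton}(iii).

By \eqref{kreiss}, $\Xi(\eps\xi,\eps\eta)=O(\eps^{a-1})$ for all $\xi,\eta>0$. Thus $\Xi$ has no terms of degree below $a-1$. Its part $\Xi_{a-1}$ of degree $a-1$ is nonzero, because otherwise $\Xi(\xi,0)/Q(\xi,0)$ would have no pole at $0$, contrary to Step 1. Fix a matrix position in which $\Xi_{a-1}\ne0$, and consider only this entry from now on. Partial fractions give
\begin{equation}\label{limit}
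\lim_{\eps\downarrow0}\eps R\Bigl(\jj\omega+\eps\xi,\frac1{\eps\eta}\Bigr)
=\frac{\Xi_{a-1}}{Q_a}=\sum_{\gamma,\nu}\frac{\nu!\,\beta_{\gamma\nu}\,\eta^\nu}{(\xi+\gamma\eta)^{\nu+1}},
\end{equation}
locally uniformly for $\re\xi,\re\eta>0$. The sum is finite, with $\gamma>0$ and $\nu\ge0$. It is the Laplace transform of $\tau\mapsto\varphi(\tau\eta)$, where
\[
\varphi(u)=\sum_{\gamma,\nu}\beta_{\gamma\nu}u^\nu e^{-\gamma u}\not\equiv0.
\]

\emph{Step 3: the path.} Give the path the weight $1/\eps$ and put its root at rest. Let $F_m^\eps(t)$ be the chosen entry of the response of agent $N$ to the initial state of agent $N-m$, for $0\le m\le N-2$. Its Laplace transform is the coefficient of $z^m$ in $R(s,(1-z)/\eps)$. Taking the initial states to be plus or minus one coordinate vector gives
\[
\sum_{m=0}^{N-2}|F_m^\eps(t)|\le2\Gamma_N\qquad(t\ge0).
\]
The functions $e^{-\jj\omega\tau/\eps}F_m^\eps(\tau/\eps)$ satisfy the same inequality, and so does any joint weak-$*$ limit point in $L^\infty$ as $\eps\downarrow0$. By \eqref{limit} with $\eta=1/(1-z)$ and uniqueness of Laplace transforms, that limit consists of the Taylor coefficients of $\varphi(\tau/(1-z))$. These are continuous in $\tau$, so we may set $\tau=1$:
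\begin{equation}\label{coeff}
\sum_{m=0}^{N-2}|\varphi_m|\le2\Gamma_N,\qquad\text{where }\ \varphi\Bigl(\frac1{1-z}\Bigr)=\sum_{m\ge0}\varphi_mz^m.
\end{equation}

\emph{Step 4: the coefficients.} The generating function of the Laguerre polynomials gives
\[
(1-z)^{-\nu}e^{-\gamma/(1-z)}=e^{-\gamma}\sum_{m\ge0}\mathrm L_m^{(\nu-1)}(\gamma)z^m.
\]
Fej\'er's formula \cite[Theorem 8.22.1]{szego} states that, for real $\alpha$ and $\gamma>0$,
\[
\mathrm L_m^{(\alpha)}(\gamma)=\frac{e^{\gamma/2}m^{\alpha/2-1/4}}{\sqrt\pi\,\gamma^{\alpha/2+1/4}}
\Bigl[\cos\Bigl(2\sqrt{m\gamma}-\frac{\alpha\pi}2-\frac\pi4\Bigr)+O(m^{-1/2})\Bigr].
\]
Let $\nu$ be the highest power of $u$ that occurs in $\varphi$. Then
\[
\varphi_m=m^{\nu/2-3/4}\bigl[\psi(\sqrt m)+O(m^{-1/2})\bigr],
\]
where $\psi$ is a nontrivial combination of cosines with distinct positive frequencies. For real $\theta\ne0$, comparison with an integral gives $\sum_{m\le N}e^{\jj\theta\sqrt m}=O(\sqrt N)$. Expanding $|\psi|^2$ therefore gives $\sum_{m=1}^{N-2}|\psi(\sqrt m)|^2\ge cN$ for large $N$. Since $\psi$ is bounded, the same holds for the sum of $|\psi(\sqrt m)|$. Thus the sum in \eqref{coeff} is at least $N^{-3/4}(cN-O(\sqrt N))$. Small $N$ are covered by $\Gamma_N\ge1$.
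\end{proof}

\subsubsection{Sufficient conditions}\label{suff}

We will express the network response as a signed average of single-integrator responses. The following lemma controls the averaging kernel. In it, $\tau$ ranges either over $[0,\infty)$ with Lebesgue measure or over $\{0,1,\dots\}$ with counting measure.

\begin{lemma}\label{kernel}
Let $\phi$ be bounded and analytic on $\re s>-\eps_0$ for some $\eps_0>0$, and real for real $s$. If $\tau$ is continuous, assume $\phi=e^{-g}$ with $g$ analytic there and real for real $s$, and put $\phi^\tau=e^{-\tau g}$. Let $\mathcal P\subset\jj\R$ be finite and $\mathsf d(y)=\min\{1,\operatorname{dist}(\jj y,\mathcal P)\}$. Suppose that $\phi=1$ and $\phi'=-b$ on $\mathcal P$ for one $b>0$, and that $|\phi(\jj y)|\le1-c\,\mathsf d(y)^2$ for all real $y$. Then the inverse Laplace transform $\kappa_\tau(t)$ of $\phi(s)^\tau/(s+1)^2$ satisfies, for all $t\ge0$,
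\[
\int|\kappa_\tau(t)|\,d\tau\le M,\qquad\int_{b\tau\le t/2}|\kappa_\tau(t)|\,d\tau\le Me^{-ct}.
\]
\end{lemma}

\begin{proof}
By Cauchy's estimates, $\Theta(\xi,y)=|\phi(\xi+\jj y)|^2$ has bounded first and second derivatives for $|\xi|\le\eps_0/2$. Hence $\partial_\xi\Theta(0,y)=-2b+O(\mathsf d(y))$, and
\[
\Theta(\xi,y)\le1-c\,\mathsf d(y)^2-2b\xi+M|\xi|\mathsf d(y)+M\xi^2.
\]
Absorbing the mixed term, we obtain a constant $M_0$ with
\[
|\phi(\xi+\jj y)|\le\exp\bigl(-b\xi+M_0\xi^2-c\,\mathsf d(y)^2\bigr).
\]
Fix $0<\xi_0<\min(\eps_0,1)/2$ with $M_0\xi_0\le b/4$. Invert the Laplace transform along $\re s=\xi$, and use $\int e^{-c\tau\mathsf d(y)^2}(1+y^2)^{-1}dy\le M(1+\tau)^{-1/2}$. This gives
\[
|\kappa_\tau(t)|\le M(1+\tau)^{-1/2}\exp\bigl(\xi(t-b\tau)+M_0\xi^2\tau\bigr),\qquad|\xi|\le\xi_0.
\]
For $b\tau\le t/2$ take $\xi=-\xi_0$. The exponent is at most $-3\xi_0t/8$, which proves the second claim. For $b\tau\ge2t$ take $\xi=\xi_0$. The exponent is at most $-\xi_0b\tau/4$. In the remaining range take $\xi=\xi_0\operatorname{sign}(b\tau-t)/\sqrt{1+t}$, to get
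\[
|\kappa_\tau(t)|\le M(1+t)^{-1/2}\exp\bigl(-\xi_0|t-b\tau|/\sqrt{1+t}\bigr).
\]
All three contributions to the integral are bounded independently of $t$.
\end{proof}

Call a network-dependent transfer matrix \emph{fast} if it is the Laplace transform of a real function $F$ with $\|F(t)\|_\Delta\le Me^{-ct/(1+T)}$. Sums preserve this property. So does convolution with a function whose seminorm is at most $Me^{-ct}$. Hence so do Kronecker products with a fixed matrix $H$ over $\St$, and products with $I\otimes H$.

Suppose $P_\tau$ are row stochastic and $\|P_\tau\|_\Delta\le Me^{-c\tau/(1+T)}$. Splitting $\int\kappa_\tau(t)P_\tau\,d\tau$ at $b\tau=t/2$ and using Lemma \ref{kernel} and Fubini's theorem shows that
\begin{equation}\label{average}
\frac1{(s+1)^2}\int\phi(s)^\tau P_\tau\,d\tau\quad\text{is fast}.
\end{equation}

\paragraph{A common design.} Let the agent be stabilizable, detectable and neutrally stable, with $k>0$. (If $k=0$, then $K=0$ gives \eqref{decay}.) The poles of $d_l$ in $\Cp$ are simple and form a set $\mathcal P_l\subset\jj\R$, which is empty for $l>k$. In both problems we use a minimal realization of
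\begin{equation}\label{diagdesign}
K=V^{-1}\begin{pmatrix}\diag(w_1,\dots,w_k)&0\\0&0\end{pmatrix}U^{-1},\qquad w_l\in\St.
\end{equation}
The $w_l$ will be chosen so that $f_l=d_lw_l$ has a pole at every point of $\mathcal P_l$ and $\re f_l\ge-1/32$ on $\Cp$. By $(*)$ with $\lambda=8$, $R(s,8)$ is then a strictly proper matrix over $\St$.

Let $\mathbf b_l$ be column $l$ of $(sI-A)^{-1}BV^{-1}$, and let $\mathbf c_l$ be row $l$ of $U^{-1}C(sI-A)^{-1}$. The matrix inversion lemma gives
\[
R(s,\lambda)=(sI-A)^{-1}-\sum_{l=1}^k\frac{\lambda w_l}{1+\lambda f_l}\,\mathbf b_l\mathbf c_l.
\]
Subtracting the same formula at $\lambda=8$ yields
\begin{equation}\label{resolvent}
R(s,\lambda)=R(s,8)+\sum_{l=1}^k\frac{(8-\lambda)(1+8f_l)}{1+\lambda f_l}\,H_l,\qquad
H_l=\frac{w_l\,\mathbf b_l\mathbf c_l}{(1+8f_l)^2}.
\end{equation}

We claim that $(s+1)^2H_l$ is a matrix over $\St$. It is clearly proper. The vector $C\mathbf b_l$ is $d_l$ times column $l$ of $U$, and both $1/(1+8f_l)$ and $d_l/(1+8f_l)$ lie in $\St$. Hence
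\[
\begin{pmatrix}sI-A\\C\end{pmatrix}\frac{\mathbf b_l}{1+8f_l}
\]
has no poles in $\Cp$. By detectability the left factor has full column rank there, so $\mathbf b_l/(1+8f_l)$ has no such poles. Stabilizability gives the same for $\mathbf c_l/(1+8f_l)$, and the claim follows.

The Laplace transform of the network state $x$ is
\[
R(s,\Le)\bigl[x(0)-(I\otimes BF_c(sI-A_c)^{-1})x_c(0)\bigr],
\]
where $R(s,\Le)=(I\otimes(sI-A)+\Le\otimes BKC)^{-1}$ is obtained by substituting $\Le$ for $\lambda$ in \eqref{resolvent}. Since $A_c$ is Hurwitz, \eqref{decay} follows once $R(s,\Le)$ is shown to be fast.

\begin{proof}[Proof of sufficiency in Theorem \ref{t3}]
By conditions 2 and 3, $d_1,\dots,d_k$ have relative degree one and no zeros in $\Cp$. We can therefore take $w_l=f_l/d_l\in\St$ with
\[
f_l=\frac1{s+1}+\sum_{s_0\in\mathcal P_l}\frac1{s-s_0}.
\]
Fix $l$ and put $g=1/f_l$. Since $\re f_l>0$ on $\Cp\setminus\mathcal P_l$, expansion at infinity gives
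\[
g=\alpha s+\alpha^2+g_0(s),\qquad\alpha=1/(1+|\mathcal P_l|),
\]
with $g_0\in\St$ strictly proper. On $\mathcal P_l$ we have $g=0$ and $g'=1$. Moreover,
\[
\re g(\jj y)=|g(\jj y)|^2/(1+y^2)\ge c\,\mathsf d(y)^2.
\]
So Lemma \ref{kernel} applies to $\phi=e^{-g}$, with $b=1$. As $\|e^{-\tau L}\|_\Delta\le2^{1-\tau/T}$, \eqref{average} with $P_\tau=e^{-\tau L}$ shows that $(s+1)^{-2}(gI+L)^{-1}$ is fast.

To remove the factor $(s+1)^{-2}$, let $\Omega=((\alpha s+\alpha^2)I+L)^{-1}$. Its impulse response $\alpha^{-1}e^{-\alpha t}e^{-tL/\alpha}$ has seminorm at most $\alpha^{-1}e^{-\alpha t}$, however large the weights are. Two applications of the resolvent identity give
\[
(gI+L)^{-1}=\Omega-g_0\Omega^2+g_0^2\Omega^2(gI+L)^{-1}.
\]
Since $(s+1)^2g_0^2\in\St$, every term on the right is fast.

Finally, term $l$ of the sum in \eqref{resolvent}, evaluated at $L$, equals
\[
(gI+L)^{-1}\otimes(g+8)^2H_l-I\otimes(g+8)H_l.
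\]
Both $(g+8)^2H_l$ and $(g+8)H_l$ are matrices over $\St$, and the second is strictly proper. Hence $R(s,L)$ is fast.
\end{proof}

\subsection{Uniform synchronization with local bounds}

\begin{theorem}\label{t5}
Problem \ref{p2} has a uniform solution if and only if the agent is stabilizable, detectable and neutrally stable. In that case it has a strictly proper solution satisfying \eqref{decay}.
\end{theorem}

\begin{remark}
These are the hypotheses under which \cite[Theorem 4]{ssl} proves convergence on each network. Theorem \ref{t5} shows that they also allow a bound on the whole transient, for any zeros and any relative degree, and that no weaker hypotheses do.
\end{remark}

\begin{proof}
Necessity was shown before Theorem \ref{t4}. For sufficiency, use \eqref{diagdesign} with $w_l$ given by Lemma \ref{scalar}(ii) for $e=d_l$. Fix $l$ and put $\phi=8f_l/(1+8f_l)\in\St$. On $\mathcal P_l$ we have $\phi=1$ and $\phi'=-1/(8\delta)$. On $\Cp\setminus\mathcal P_l$,
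\[
1-|\phi|^2=\frac{1+16\re f_l}{|1+8f_l|^2}\ge\frac1{2|1+8f_l|^2},
\]
and at $s=\jj y$ this is at least $c\,\mathsf d(y)^2$. So Lemma \ref{kernel} applies with integer $\tau$.

Let $P=I-\Le/8=\frac78I+\frac18D$. With $\lambda=8(1-z)$, the scalar factor in \eqref{resolvent} is $8z/(1-z\phi)$. Term $l$ of the sum, evaluated at $\Le$, is therefore
\[
8\Bigl(\frac1{(s+1)^2}\sum_{\tau=0}^\infty\phi^\tau P^{\tau+1}\Bigr)\otimes(s+1)^2H_l.
\]
By \eqref{average}, it remains to prove $\|P^\tau\|_\Delta\le Me^{-c\tau/(1+T)}$.

The matrices $P^\tau$ and $e^{-\tau\Le/8}$ are averages of the powers of $D$. The weights are binomial with parameters $(\tau,1/8)$ and Poisson with mean $\tau/8$, respectively. The total variation distance between the binomial law $(\tau,p)$ and the Poisson law with the same mean is at most $p$ \cite{barbour}. So the two weight sequences differ by at most $1/4$ in $\ell^1$. It follows that $\|P^\tau\|_\Delta\le3/4$ for $\tau=\lceil8T\rceil$, and submultiplicativity finishes the proof.
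\end{proof}

\section{Examples}

The table applies Theorems \ref{t1}, \ref{t2}, \ref{t3} and \ref{t5} to minimal realizations. ``Asymptotic'' means that a solution exists but no solution is uniform.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{clcll}
&$G(s)$&$k$&With local bounds&Without local bounds\\ \hline
(a)&$\frac1{s^2}$&2&unsolvable&unsolvable\\
(b)&$\diag\bigl(\frac1{s^2},\frac1{s+1}\bigr)$&2&asymptotic&unsolvable\\
(c)&$\Bigl(\begin{smallmatrix}1/s&1/s^2\\0&1/s\end{smallmatrix}\Bigr)$&2&asymptotic&asymptotic\\
(d)&$\frac{1-s}{s(s+1)}$&1&uniform&unsolvable\\
(e)&$\frac s{s^2+1}$&1&uniform&asymptotic\\
(f)&$\diag\bigl(\frac{1-s}{s(s+1)},\frac1{s+1}\bigr)$&1&uniform&uniform
\end{tabular}
\end{center}

\subsection{Harmonic oscillators}

Agent (e) is an oscillator with measured velocity, and $u_i=-\zeta_i$ synchronizes it on every network. However, $\rho(0)=0<k$. By Theorem \ref{t4}, every solution of Problem \ref{p1} has worst-case overshoot at least $cN^{1/4}$, whatever its order. With local bounds the overshoot can be bounded independently of $N$. This benefit of local bounds cannot be seen from convergence alone.

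\subsection{Non-minimum-phase agents}

Agent (f) is agent (d) with an additional stable, decoupled channel. The static gain $K=\bigl(\begin{smallmatrix}1&1\\3&3\end{smallmatrix}\bigr)$ gives
\[
\det(I+\lambda GK)=1+\lambda\Bigl(\frac1s+\frac1{s+1}\Bigr),
\]
so it solves Problem \ref{p1}. Under small perturbations of $B$ and $C$, the realization stays minimal, $CB$ stays invertible, and the only invariant zero stays simple and near $1$. Theorem \ref{t3} then still applies. It was suggested in \cite{ssl} that the scalar necessary conditions remain necessary for generic MIMO agents. For this fixed $A$, they are violated by a nonempty open set of solvable agents.

\section{Conclusion}

We have given necessary and sufficient conditions for scale-free state synchronization of continuous-time linear agents by identical linear time-invariant non-collaborative protocols on fixed graphs. They cover designs with and without local bounds, and with and without a network-independent bound on the overshoot. With local bounds, every stabilizable, detectable and neutrally stable agent can be synchronized with bounded overshoot on the time scale $1+T$. The local bounds can be dropped exactly when $CB$ has rank at least $k$ and $\rho\ge k$ on the closed right half plane.

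We have not shown that the exponent $1/4$ in Theorem \ref{t4} is optimal. Our necessary conditions also do not apply to nonlinear or time-varying protocols.

\end{document}
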